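# Square-Root Bounds for Approximate Sensitivity Analysis of Bayesian Belief Networks with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a Bayesian belief network is a quotient of two linear functions in any one of its conditional probabilities, and a few network computations determine this function. When a parameter is shared by $k$ probability tables, as in a dynamic network, the degree of the function and the number of computations grow linearly with $k$. We show that the square root of $k$ suffices if a small error is accepted and the parameter stays away from zero and one.

More precisely, let the tables depend linearly on each parameter, let the log-odds of each parameter vary over an interval of length $T\ge1$, and let $0<\varepsilon\le1/4$. Put $D=\min\{k,\sqrt{kT\ln(1/\varepsilon)}\}$. For one parameter, the output is within $\varepsilon$ of a quotient of two polynomials of degree $O(D)$. For any fixed number $n$ of parameters, it is determined within $\varepsilon$ by $O(D^n)$ adaptively chosen exact network computations, each returning the output and the probability of the observations. The digraph is arbitrary, and the observations may be arbitrarily unlikely. Both orders are optimal in the worst case, the second among deterministic procedures that access the network through such computations only. For one parameter and fixed $T$ and $\varepsilon$, giving up either adaptivity or the probability of the observations raises the number of computations from $\Theta(\sqrt k)$ to $\Theta(k/\log k)$.

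## 1 Introduction

A Bayesian belief network specifies a joint probability distribution through an acyclic digraph and a table of conditional probabilities for each node [Pearl, 1988]. The numbers in these tables are estimates. Before relying on a probability computed from the network, one therefore wants to know how it changes with them. A *sensitivity analysis* answers this question by establishing the *sensitivity function*, which expresses the probability of interest in the parameters under study.

The basic property of this function is stated in [Coupé & Van der Gaag, 2002, Proposition 4.1]. If a single conditional probability $x$ is varied, and the other probabilities of the same distribution are adjusted proportionally, then

$$\Pr(v_r\mid o)=\frac{a\cdot x+b}{c\cdot x+d}$$

for constants $a,b,c,d$. Three network computations thus replace a systematic variation of $x$.

The property depends on $x$ occurring in just one table, and many analyses do not meet this condition. In a dynamic network, the same transition probability occurs at every time step. In an ordinary network, a systematic bias of one expert affects all the tables that this expert has assessed. If $x$ occurs in $k$ tables, the sensitivity function is a quotient of two polynomials of degree up to $k$ [Charitos & Van der Gaag, 2006, Leonelli, 2019]. With $n$ such parameters, each polynomial has up to $(k+1)^n$ coefficients, and interpolation takes as many network computations. To our knowledge, no smaller order has been established for general networks, even when an error is allowed.

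In this paper, we extend the property of Coupé and Van der Gaag to shared parameters and determine the optimal order of both the degree and the number of network computations. We assume that the tables are linear in each parameter, that the log-odds of the parameters vary over intervals of length $T\ge1$, and that an error $\varepsilon\le1/4$ is allowed. The role of $k$ is then taken by

$$D=\min\Big\{k,\ \sqrt{k\,T\ln(1/\varepsilon)}\Big\}.$$

For one parameter, the degree required in the worst case is of order $D$. For a fixed number $n$ of parameters, the number of exact network computations required is of order $D^n$. For fixed $T$ and $\varepsilon$, this is the square root of the number of coefficients. The lower bound on computations concerns deterministic procedures that, like the method of Coupé and Van der Gaag, learn about the network only by evaluating it. For one parameter, we further show that the square root can be attained only if the evaluation points are chosen adaptively and the probability of the observations is recorded as well.

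Section 2 introduces networks with shared parameters. Section 3 deals with the form of the sensitivity function, and Section 4 with the number of network computations. Section 5 addresses the two restricted types of analysis. We discuss previous work in Section 6 and conclude in Section 7. Proofs that are only sketched in the text are given in full in the appendix.

## 2 Belief networks with shared parameters

All variables take finitely many values. We write $\pi(V)$ for the set of predecessors of a node $V$.

**Definition 2.1** *A* parametrised belief network *with parameters $x=(x_1,\dots,x_n)$ consists of an acyclic digraph and a table $p_x(V\mid\pi(V))$ for each node $V$, such that*

- *every entry is a polynomial of degree at most one in each $x_i$;*
- *for every $x\in[0,1]^n$, every table is a conditional probability table.*

*A parameter* occurs *at a node if the node's table depends on it. The network has* multiplicity at most $k$ *if every parameter occurs at no more than $k$ nodes.*

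The product of the tables is a joint distribution $\Pr_x$. We fix a value $v_r$ of a node of interest $V_r$, and observations $o$ such that $\Pr_x(o)$ is not identically zero. The sensitivity function is $f(x)=\Pr_x(v_r\mid o)$. By Lemma 2.4 below, it is defined throughout $(0,1)^n$.

**Example 2.2** Varying one conditional probability, with proportional adjustment of its complements, gives $n=k=1$. Doing so in every slice of a dynamic network with $k$ time steps gives multiplicity at most $k$. If two quantifications $p_0$ and $p_1$ of an ordinary network differ at $k$ nodes, then $p_x=(1-x)p_0+xp_1$ also has multiplicity at most $k$, however many entries differ. □

The probability of interest does not depend on the tables of nodes outside the graphically defined *sensitivity set* [Coupé & Van der Gaag, 2002, Proposition 3.11]. These tables can be frozen at $x=(\frac12,\dots,\frac12)$. In our upper bounds, therefore, $k$ need only count nodes from the sensitivity set.

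**Definition 2.3** *The* log-odds *of $x\in(0,1)^n$ is the vector $t$ with $t_i=\ln(x_i/(1-x_i))$. A* range of width $T$ *is the set of all $x$ with $t\in\tau+[0,T]^n$, for some $\tau\in\mathbb R^n$. A* positive sum of order $k$ *is a function*

$$S(t)=\sum_{j\in\{0,\dots,k\}^n}s_j\,e^{j\cdot t}\qquad\text{with all }s_j\ge0 .$$

We regard $f$ as a function of $x$ or of $t$, as convenient. Throughout the paper,

$$k\ge1,\qquad T\ge1,\qquad 0<\varepsilon\le\tfrac14,\qquad \lambda=\ln(1/\varepsilon)>1,\qquad D=\min\{k,\sqrt{kT\lambda}\}.$$

We use two standard properties of a non-zero positive sum $S$. First, $|S(t)|\le S(\operatorname{Re}t)$ for complex $t$. Second, $\ln S$ is convex on $\mathbb R^n$ and has its gradient in $[0,k]^n$. Indeed, its gradient and Hessian are the mean and covariance of $j$ under the weights $s_je^{j\cdot t}/S(t)$.

The following lemma identifies the functions that can occur as sensitivity functions.

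**Lemma 2.4** *For every network of multiplicity at most $k$, there are positive sums $A(t)=\sum a_je^{j\cdot t}$ and $Z(t)=\sum b_je^{j\cdot t}$ of order $k$, with $0\le a_j\le b_j$ and $Z\ne0$, such that*

$$\Pr\nolimits_x(v_r\wedge o)=A(t)\prod_i(1-x_i)^k,\qquad \Pr\nolimits_x(o)=Z(t)\prod_i(1-x_i)^k .$$

*In particular, $f=A/Z$. Conversely, for every such pair $A,Z$, some network of multiplicity at most $k$ yields the pair $\kappa A,\kappa Z$, where $\kappa=1/\max_jb_j$.*

**Proof.** An entry of a table is a linear combination of products that contain either $x_i$ or $1-x_i$ for each parameter occurring in the table. The coefficients are values of the entry at vertices of $[0,1]^n$, so they are non-negative. Suppose that $x_i$ occurs at $k_i$ nodes. The probability of any event is then a non-negative combination of the terms $\prod_ix_i^{j_i}(1-x_i)^{k_i-j_i}$. Multiplying by $\prod_i(x_i+(1-x_i))^{k-k_i}$ gives the stated form. We apply this to $v_r\wedge o$ and $\neg v_r\wedge o$, and add the results to obtain $Z$.

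For the converse, take a chain of $k$ counter nodes for each $i$. Starting from zero, each node of the chain increases the count by one with probability $x_i$, and otherwise leaves it unchanged. Let $V_r$ and one observed node be binary successors of the $n$ last counters. Given the final counts $j$, put

$$p(o\mid j)=\kappa b_j\Big/\prod_i\binom{k}{j_i},\qquad p(v_r\mid j)=a_j/b_j,$$

with $0/0=0$. Summing over $j$ gives the result. □

For $n=k=1$, the lemma gives the quotient of two linear functions.

## 3 Functional relations for a shared parameter

By Lemma 2.4, the exact sensitivity function can have degree $k$. Its coefficients are non-negative, however, and this limits what it can do on a given range. The function $f$ can change rapidly only where the slope of $\ln Z$ changes, and this slope increases by at most $k$ in total. This leads to our first main result.

**Proposition 3.1** *There is an absolute constant $C$ with the following property. For every network with one parameter and multiplicity at most $k$, and every range of width $T$, there are polynomials $U$ and $W$ of degree at most*

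$$\min\Big\{k,\ C\sqrt{kT\ln(1/\varepsilon)}\Big\}$$

*such that, throughout the range, $W(x)>0$ and*

$$\Big|\Pr\nolimits_x(v_r\mid o)-\frac{U(x)}{W(x)}\Big|\le\varepsilon .$$

**Proof (Sketch).** Repeated bisection divides the range into $O(\sqrt{kT/\lambda})$ intervals, around each of which $\ln Z$ is within $\lambda$ of its tangent. After division by the exponential of this tangent, $A$ and $Z$ are accurately approximated by polynomials of degree $O(\lambda)$. Rational weights of about the same degree join these local approximations into one quotient. □

The degree cannot be reduced by more than a constant factor.

**Proposition 3.2** *There is an absolute constant $c>0$ with the following property. For all $k$ and $\varepsilon$, and every range of width $T$, there is a network with one parameter and multiplicity at most $k$ such that any quotient of polynomials within $\varepsilon$ of $f$ on the range has a numerator or denominator of degree at least $cD-1$.*

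**Proof (Sketch).** Give $Z$ Gaussian coefficients on an arithmetic progression of exponents, and let $A$ contain every other term. Then $f$ passes from above $\frac12+\varepsilon$ to below $\frac12-\varepsilon$ a number of times proportional to $D$. □

Taking $T\ge k$ shows that the restriction to a range is necessary: on the whole interval $(0,1)$, a degree proportional to $k$ may be needed. The next example shows that polynomials would not do in place of quotients.

**Example 3.3** Let $V_r$ be binary and uniformly distributed, with $k$ observed successors for which $p(o_i\mid v_r)=x$ and $p(o_i\mid\neg v_r)=1-x$. Then

$$f(x)=\frac{x^k}{x^k+(1-x)^k}.$$

For $k\ge8$, this function rises from below $0.02$ to above $0.98$ between $\frac12-\frac1k$ and $\frac12+\frac1k$. A polynomial within $\frac14$ of $f$ on $[\frac14,\frac34]$ is bounded there by $\frac54$, and has slope at least $0.23k$ somewhere in $[\frac38,\frac58]$. By Bernstein's inequality, its degree is $\Omega(k)$. □

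## 4 Network computations in a sensitivity analysis

A short description of $f$ does not by itself make $f$ cheap to find, because the intervals used in Section 3 depend on the unknown function $Z$. We now count the network computations required, for any number of parameters.

**Definition 4.1** *A* network computation *at $x\in(0,1)^n$ returns the exact values of $\Pr_x(v_r\mid o)$ and $\Pr_x(o)$. An* analysis procedure *is a deterministic procedure that is given $n$, $k$, $\varepsilon$ and a range, and that accesses the network through network computations only. It may choose their points inside or outside the range, depending on earlier answers. For every network of multiplicity at most $k$, it must return a function within $\varepsilon$ of $f$ throughout the range. Its* cost *is the largest number of network computations that it performs.*

The probability $\Pr_x(o)$ is the normalising constant of standard exact propagation, so it is obtained along with the probability of interest. The cost does not include the work of selecting points and processing answers.

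For several parameters, we replace intervals by *cells*. A cell is a parallelepiped $P=s_0+L[-1,1]^n$, with $L$ an invertible matrix. Its centre is $s_0$, its double is $2P=s_0+L[-2,2]^n$, and the point $s_0+Lu$ has *cell coordinates* $u$. The following lemma is a version, for functions, of a known covering property of convex bodies (see Section 6).

**Lemma 4.2** *Let $g:\mathbb R^n\to\mathbb R$ be convex with $|g(s)-g(s')|\le\|s-s'\|_1$. Let $0<\delta\le1$ and $1\le R\le2$. Then $[-R,R]^n$ can be covered by $O_n(\delta^{-n/2})$ cells with centres in $[-R,R]^n$, such that for each cell $P$*

- *every point of $2P$ is within Euclidean distance $\sqrt\delta$ of the centre;*
- *$g$ is within $\delta$ of an affine function on $2P$.*

Our second main result is the following.

**Proposition 4.3** *For every $n$ there are constants $c_n,C_n>0$ such that, for all $k$ and $\varepsilon$ and every range of width $T$, the least cost of an analysis procedure lies between $c_nD^n$ and $C_nD^n$. Unless $f$ is identically zero or one, the procedure for the upper bound also determines $\ln(f/(1-f))$ within $\varepsilon$ on the range.*

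**Proof (Sketch).** The procedure treats the positive sums $A$ and $Z-A$ separately, in two stages.

The first stage learns the logarithm of the sum up to an error $O_n(\lambda)$. It applies Lemma 4.2 to the convex upper bound provided by the answers so far. A constant number of computations per cell then reduces the error bound by a factor of four, and the step is repeated.

The second stage interpolates at $O_n(\lambda^n)$ points in each of the resulting $O_n((kT/\lambda)^{n/2})$ cells.

For the lower bound, we construct a linear family of sensitivity functions of dimension $\Omega_n(D^n)$, all with the same probability of the observations. With too few computations, two members that differ by more than $2\varepsilon$ give the same answers. □

**Example 4.4** Suppose that a diagnostic test is repeated at each of $k$ time steps, and that its two error rates are varied over $[0.01,0.99]$. Then $n=2$ and $T=2\ln99<9.2$. Interpolation takes $(k+1)^2$ network computations, whereas $O(k\ln(1/\varepsilon))$ suffice by Proposition 4.3.

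The range and the accuracy may also improve with $k$. For one parameter varied over $[1/k,1-1/k]$, with $k\ge4$ and $\varepsilon=1/k$, both the degree and the cost are $O(\sqrt k\ln k)$. □

## 5 Restricted types of sensitivity analysis

The method of [Coupé & Van der Gaag, 2002] uses evaluation points that can be fixed in advance, and it records only the probability of interest. Our procedure departs from it in both respects. We show that both departures are necessary.

**Definition 5.1** *An analysis procedure is* non-adaptive *if its evaluation points do not depend on the answers. It is* posterior-only *if it makes no use of the values $\Pr_x(o)$.*

**Proposition 5.2** *Let $n=1$ and $k\ge2$, and consider a range of width $T$. Every analysis procedure that is non-adaptive or posterior-only has cost at least*

$$c\cdot\min\{k,\ kT/\ln k\},$$

*for an absolute constant $c>0$. There is a procedure with both properties whose cost is at most*

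$$\min\{2k+1,\ 4kT/\ln k+\lambda\sqrt k+1\}.$$

**Proof (Sketch).** Given $m$ evaluation points, the range contains a point $t_0$ whose reciprocal distances to them sum to $O(m\ln(1+2m)/T)$. A multiplicity of the order of $m$ plus this sum suffices to construct two networks that give the same answers at all $m$ points but differ substantially at $t_0$. For the upper bound, we extrapolate from an equally spaced grid by backward differences. □

For fixed $T$ and $\varepsilon$, the least cost is thus $\Theta(k/\log k)$ under either restriction, and $\Theta(\sqrt k)$ without them.

**Example 5.3** Let $k$ be even and $y=e^{t-t_0}$, and take $A=y^{k/2}$ and $Z=1+y^{k/2}+y^k$. The sensitivity function has a peak of height $\frac13$ and width $O(1/k)$ at $t_0$, and is close to zero elsewhere. The slope of $\ln Z$ is close to $0$ to the left of the peak and close to $k$ to its right. The probability of the observations therefore tells an adaptive procedure on which side to look. □

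## 6 Previous work

The quotient of linear functions is due to [Castillo *et al.*, 1997] and [Coupé & Van der Gaag, 2002]. Its constants can be obtained for all conditional probabilities together by propagation in a junction tree [Kjærulff & Van der Gaag, 2000], or by automatic differentiation [Ballester-Ripoll & Leonelli, 2022]. These results concern multiplicity one. Simultaneous variation of many probabilities along a line is studied in [Bolt & Renooij, 2014].

The closest earlier work is [Charitos & Van der Gaag, 2006]. For dynamic networks, these authors obtain quotients of polynomials whose degree is linear in the number of time steps. They note that the number of propagations grows linearly as well. To reduce both, they propose to discard early time steps. The saving depends on the mixing rate of the process, and they point out that their accuracy guarantee does not hold in general for transition parameters. Propositions 3.1 and 4.3 need no mixing, and they apply to transition and observation parameters alike.

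An algorithm for the exact coefficients in hidden Markov models is given in [Renooij, 2012]. The exact polynomial form is extended to general monomial models in [Leonelli, 2019, Corollaries 1 and 3], and the first half of Lemma 2.4 is essentially this known form. Networks with parameters in several tables are analysed through parametric Markov chains in [Salmani & Katoen, 2021]. Algorithms that read the tables directly, as those of Renooij and of Salmani and Katoen do, are not subject to our lower bounds on cost. Proposition 3.2 applies regardless of the algorithm.

Several ideas in our proofs come from other fields.

- That log-convexity of a partition function yields adaptive schedules of square-root length, while non-adaptive schedules must be much longer, was discovered for simulated annealing by [Štefankovič *et al.*, 2009]. Their schedules control the variance of an estimator for one value of the partition function. We use the same principle to recover an entire quotient, in several variables and with optimal dependence on the error.
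- The degree $\sqrt{k\ln(1/\varepsilon)}$ is familiar from the polynomial approximation of $x^k$ [Newman & Rivlin, 1976]. Example 3.3 shows that polynomial approximation of this degree does not carry over to posterior probabilities.
- Joining local approximations by rational weights is a classical technique; see [Petrushev & Popov, 1987].
- Lemma 4.2 corresponds to the packing bound for Macbeath regions in [Arya *et al.*, 2017]; see also [Arya *et al.*, 2019], where polar bodies are used for such counts. We include a direct proof of the form that we need. Its change of variables goes back to [Minty, 1962].
- The lower bound in Proposition 5.2 uses a discrete form of the damped products with prescribed zeros from [Luxemburg & Korevaar, 1971].

## 7 Conclusions

For a parameter that occurs linearly in $k$ tables, the exact sensitivity function can have degree $k$. We have shown that, on a range of width $T$ and up to an error $\varepsilon$, the worst-case degree is of order $D=\min\{k,\sqrt{kT\ln(1/\varepsilon)}\}$. For a fixed number $n$ of parameters, the optimal number of network computations, in the sense of Definition 4.1, is of order $D^n$.

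The constants in our proofs are large, and we have not determined from which multiplicity onward the method pays off in practice. We have also assumed exact network computations and have not bounded the work between them. Finally, the networks in our lower bounds have variables with up to $k+1$ values. Whether smaller degrees suffice for hidden Markov models with a fixed number of states is left open.

## References

[Arya *et al.*, 2017] S. Arya, G.D. da Fonseca, D.M. Mount (2017). On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry*, vol. 58, pp. 849–870.

[Arya *et al.*, 2019] R. Arya, S. Arya, G.D. da Fonseca, D.M. Mount (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[Ballester-Ripoll & Leonelli, 2022] R. Ballester-Ripoll, M. Leonelli (2022). You only derive once (YODO): automatic differentiation for efficient sensitivity analysis in Bayesian networks. arXiv:2206.08687.

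[Bolt & Renooij, 2014] J.H. Bolt, S. Renooij (2014). Local sensitivity of Bayesian networks to multiple simultaneous parameter shifts. *European Workshop on Probabilistic Graphical Models*, pp. 65–80.

[Castillo *et al.*, 1997] E. Castillo, J.M. Gutiérrez, A.S. Hadi (1997). Sensitivity analysis in discrete Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, vol. 27, pp. 412–423.

[Charitos & Van der Gaag, 2006] T. Charitos, L.C. van der Gaag (2006). Sensitivity analysis for threshold decision making with dynamic networks. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6818.

[Coupé & Van der Gaag, 2002] V.M.H. Coupé, L.C. van der Gaag (2002). Properties of sensitivity analysis of Bayesian belief networks. *Annals of Mathematics and Artificial Intelligence*, vol. 36, pp. 323–356.

[Kjærulff & Van der Gaag, 2000] U. Kjærulff, L.C. van der Gaag (2000). Making sensitivity analysis computationally efficient. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*, pp. 317–325.

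[Leonelli, 2019] M. Leonelli (2019). Sensitivity analysis beyond linearity. arXiv:1901.02062.

[Luxemburg & Korevaar, 1971] W.A.J. Luxemburg, J. Korevaar (1971). Entire functions and Müntz–Szász type approximation. *Transactions of the American Mathematical Society*, vol. 157, pp. 23–37.

[Mahler, 1939] K. Mahler (1939). Ein Übertragungsprinzip für konvexe Körper. *Časopis pro pěstování matematiky a fysiky*, vol. 68, pp. 93–102.

[Minty, 1962] G.J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, vol. 29, pp. 341–346.

[Newman & Rivlin, 1976] D.J. Newman, T.J. Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, vol. 14, pp. 451–455.

[Pearl, 1988] J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Petrushev & Popov, 1987] P.P. Petrushev, V.A. Popov (1987). *Rational Approximation of Real Functions*. Cambridge University Press.

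[Renooij, 2012] S. Renooij (2012). Efficient sensitivity analysis in hidden Markov models. *International Journal of Approximate Reasoning*, vol. 53, pp. 1397–1414.

[Rogers & Shephard, 1957] C.A. Rogers, G.C. Shephard (1957). The difference body of a convex body. *Archiv der Mathematik*, vol. 8, pp. 220–233.

[Salmani & Katoen, 2021] B. Salmani, J.-P. Katoen (2021). Fine-tuning the odds in Bayesian networks. *ECSQARU 2021*, Lecture Notes in Computer Science, vol. 12897, pp. 268–283.

[Štefankovič *et al.*, 2009] D. Štefankovič, S. Vempala, E. Vigoda (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, vol. 56, no. 3.

## Appendix

This appendix contains the full proofs for Sections 3, 4 and 5. The functions $A$ and $Z$ are those of Lemma 2.4. We begin with the upper bound on the degree.

**Proposition A.1 (cf. Proposition 3.1)** *For $n=1$, on any range of width $T$, the function $f$ is within $\varepsilon$ of a quotient of polynomials of degree at most $\min\{k,C\sqrt{kT\lambda}\}$ whose denominator is positive on the range.*

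**Proof.** Lemma 2.4 gives an exact quotient of degree at most $k$, which settles the case $k\le T\lambda$. Assume $k>T\lambda$, and put $\rho=\sqrt{kT/\lambda}$, so that $\rho>T\ge1$. It remains to achieve degree $O(\rho\lambda)$.

*The partition.* The function $\mu=(\ln Z)'$ is non-decreasing, with values in $[0,k]$. Call an interval with centre $t_0$ and half-length $h$ *flat* if

$$32h\,\big(\mu(t_0+32h)-\mu(t_0-32h)\big)\le\lambda .$$

Divide $[\tau,\tau+T]$ into $\lceil64\rho\rceil$ equal intervals, said to be of level $0$. Bisect every interval that is not flat, and continue recursively. Intervals of level $l$ have half-length

$$h_l\le2^{-l}\,T/(128\rho)\le1/128 .$$

The enlarged intervals $[t_0-32h_l,t_0+32h_l]$ of one level cover almost every point at most $32$ times. The increments of $\mu$ over them therefore sum to at most $32k$. Hence at most $1024kh_l/\lambda\le8\rho2^{-l}$ intervals of level $l$ are not flat. The process thus ends in a partition into flat intervals, of which at most $65\rho2^{-l}$ have level $l$.

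*The local approximations.* Consider an interval of the partition, with centre $t_0$, level $l$ and half-length $h$. Let $\varphi$ be the tangent of $\ln Z$ at $t_0$, and put $\tilde A=Ae^{-\varphi}$ and $\tilde Z=Ze^{-\varphi}$. By convexity and flatness, $1\le\tilde Z\le e^\lambda$ for real $t$ with $|t-t_0|\le32h$. Since $A\le Z$ on the real line, it follows that $|\tilde A|,|\tilde Z|\le e^\lambda$ for complex $t$ with $|t-t_0|\le32h$. Define

$$u=\frac{e^{t-t_0}-1}{4h},\qquad y=\frac{\sinh(t-t_0)}{2h}.$$

For real $t$ we have $|u|\le|y|$ and $|y|\ge|t-t_0|/(2h)$. On the interval itself, $|y|\le1$.

For complex $u$ with $|u|\le4$, we have $|4hu|\le1/8$, and so $|\ln(1+4hu)|\le32h$. As functions of $u$, both $\tilde A$ and $\tilde Z$ are therefore analytic and bounded by $e^\lambda$ on this disc. Their $i$th Taylor coefficients are at most $e^\lambda4^{-i}$ in absolute value.

Put $q=\lceil\log_2(800/\varepsilon^2)\rceil=O(\lambda)$ and $q_l=q+l$. Let $\hat A$ and $\hat Z$ be the Taylor polynomials in $u$ of degree less than $q_l$. For real $t$, define

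$$w=\frac1{1+y^{2q_l}},\qquad m=\begin{cases}w\tilde Z&\text{if }|y|\le2,\\0&\text{otherwise.}\end{cases}$$

We claim that, for all real $t$,

$$\max\big\{|w\hat Z-m|,\ |w\hat A-fm|\big\}\le\frac{10\,e^\lambda2^{-q_l}}{1+y^2}.\tag{1}$$

If $|y|\le2$, then $|u|\le2$, and both Taylor remainders are at most $2e^\lambda2^{-q_l}$. Since $\tilde A=f\tilde Z$, $w\le1$ and $1+y^2\le5$, the claim follows. If $|y|>2$, then $|\hat A|,|\hat Z|\le\frac43e^\lambda|y|^{q_l-1}$. The left-hand side of (1) is then at most

$$\tfrac43e^\lambda|y|^{-q_l-1}\le\tfrac83e^\lambda2^{-q_l}y^{-2},$$

and the claim follows again.

*The quotient.* Let $U_0=\sum w\hat A$, $W_0=\sum w\hat Z$ and $m_0=\sum m$, with the sums taken over the partition. Fix $t$ in the range. The interval that contains $t$ contributes at least $\frac12$ to $m_0$, and all other contributions are non-negative.

For the intervals of one level, the numbers $(t-t_0)/(2h)$ are distinct elements of a translate of $\mathbb Z$. The sum of $1/(1+y^2)$ over that level is therefore at most $1+\pi<5$. Summing (1) over all levels gives

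$$\max\big\{|W_0-m_0|,\ |U_0-fm_0|\big\}\le100\,e^\lambda2^{-q}\le\varepsilon/8 .$$

Hence $W_0\ge\frac14$ and $|U_0-fW_0|\le\varepsilon/4$, so that $|U_0/W_0-f|\le\varepsilon$.

To bound the degree, put $z=e^t$. Then $u$ is linear in $z$, the product $zy$ is quadratic in $z$, and

$$w=\frac{z^{2q_l}}{z^{2q_l}+(zy)^{2q_l}} .$$

So $w\hat A$ and $w\hat Z$ are quotients of polynomials of degree at most $4q_l$, with a common denominator that is positive for $z>0$. Multiplying $U_0$ and $W_0$ by the product of all these denominators gives polynomials in $z$ of degree at most $d$, where

$$d\le\sum_{l\ge0}65\rho2^{-l}\cdot4(q+l)=520\rho(q+1)=O(\rho\lambda).$$

Substituting $z=x/(1-x)$ and multiplying by $(1-x)^d$ gives $U$ and $W$. □

The lower bounds of Sections 3 and 4 use the same family of networks.

**Lemma A.2** *Consider a range of width $T$ for $n$ parameters. Put*

$$\alpha=\frac{2\pi^2n}{\lambda},\qquad N=\Big\lfloor\tfrac12\min\{k,\sqrt{kT/\alpha}\}\Big\rfloor,\qquad J=\{0,\dots,N\}^n,$$

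$$\Gamma=\big(e^{-\alpha\|i-j\|_2^2/2}\big)_{i,j\in J},\qquad \theta(\omega)=\sum_{l\in\mathbb Z}e^{-\alpha l^2/2}\cos(l\omega).$$

*Then $N+1\ge D/(9\sqrt n)$, and $\theta(\omega)\ge\varepsilon^{1/(4n)}\theta(0)$ for $|\omega|\le\pi$. Moreover, there are points $t^{(i)}$, $i\in J$, in the range, and networks $B_\sigma$, $\sigma\in[-1,1]^J$, of multiplicity at most $k$ and with sensitivity functions $f_\sigma$, such that*

- *$\Pr_x(o)$ does not depend on $\sigma$;*
- *for each $t$, the number $2f_\sigma(t)-1$ is a linear form in $\sigma$;*
- *$2f_\sigma(t^{(i)})-1=(\Gamma\sigma)_i/(\Gamma\mathbf 1)_i$, where $0<(\Gamma\mathbf 1)_i\le\theta(0)^n$.*

**Proof.** The bound on $N$ follows from $2\pi\sqrt2<9$. By Poisson summation,

$$\theta(\omega)=\sqrt{2\pi/\alpha}\;e^{-\omega^2/(2\alpha)}\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/\alpha}\cosh(2\pi l\omega/\alpha)\ \ge\ e^{-\omega^2/(2\alpha)}\,\theta(0).$$

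Since $e^{-\pi^2/(2\alpha)}=\varepsilon^{1/(4n)}$, this gives the bound on $\theta$.

Let $\nu=\lfloor k/N\rfloor$ if $N\ge1$, and $\nu=1$ otherwise. Then $\nu N\le k$. For $N\ge1$ we have $\nu\ge k/(2N)$, so in either case $\alpha N/\nu\le2\alpha N^2/k\le T$. The points $t^{(i)}=\tau+(\alpha/\nu)i$ therefore lie in the range. Apply the converse part of Lemma 2.4 to

$$Z(t)=\sum_{j\in J}e^{-\alpha\|j\|_2^2/2+\nu j\cdot(t-\tau)},\qquad A_\sigma(t)=\sum_{j\in J}\frac{1+\sigma_j}2\,e^{-\alpha\|j\|_2^2/2+\nu j\cdot(t-\tau)} .$$

At $t^{(i)}$, the $j$th term of $Z$ equals $e^{\alpha\|i\|_2^2/2}\,\Gamma_{ij}$. The three listed properties follow. □

**Proposition A.3 (cf. Proposition 3.2)** *For $n=1$ and every range of width $T$, some network of multiplicity at most $k$ requires degree at least $D/14000-1$ for approximation within $\varepsilon$.*

**Proof.** First assume $\lambda\le k/10^4$, so that $D\ge100\lambda$. In Lemma A.2, take $\sigma_j=(-1)^j$. For an integer $i$ with $\lambda\le i\le N-\lambda$, the number $(-1)^i(\Gamma\sigma)_i$ differs from $\theta(\pi)$ by two alternating tails. Each tail is at most $e^{-\alpha\lambda^2/2}=\varepsilon^{\pi^2}$ in absolute value. Since $\theta(0)\ge1$ and $\varepsilon\le\frac14$, we find

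$$(-1)^i\big(2f_\sigma(t^{(i)})-1\big)\ge\varepsilon^{1/4}-2\varepsilon^{\pi^2}>2\varepsilon .$$

The number of these consecutive integers $i$ is at least

$$N+1-4\lambda\ge D/9-D/25\ge D/15 .$$

Let $U/W$, in lowest terms, be within $\varepsilon$ of $f_\sigma$ on the range. Then $W$ has no zero there, and $2U-W$ alternates in sign at the corresponding points. Its degree is thus at least $D/15-1$.

Next assume $\lambda>k/10^4\ge\ln4$. We apply the first case to the larger error $e^{-k/10^4}$. For this error, the value of $D$ is at least $k/100$, so the degree is at least $k/1500-1$.

In the remaining case $k<10^4\ln4<14000$, and the stated bound is negative. □

We turn to the covering lemma. We write $X^\circ$ for the polar of a convex body $X\subset\mathbb R^n$, and use two published inequalities:

- if $X=-X$, then $\operatorname{vol}X\cdot\operatorname{vol}X^\circ\ge4^n/(n!)^2$ [Mahler, 1939];
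- for every convex body, $\operatorname{vol}(X-X)\le\binom{2n}{n}\operatorname{vol}X\le4^n\operatorname{vol}X$ [Rogers & Shephard, 1957].

**Lemma A.4 (cf. Lemma 4.2)** *For $g$, $\delta$ and $R$ as in Lemma 4.2, the cube $[-R,R]^n$ has a cover by $O_n(\delta^{-n/2})$ cells with the properties stated there.*

**Proof.** Put $\psi(s)=g(s)+\|s\|_2^2$, and define

$$M(s)=\{u:\psi(s+u)+\psi(s-u)-2\psi(s)\le\delta\},$$

$$Y(s)=\{y:\psi(s+u)\ge\psi(s)+y\cdot u-\delta\text{ for all }u\}.$$

The set $M(s)$ is a symmetric convex body contained in the ball of radius $\sqrt{\delta/2}$. For a given $s$, choose a subgradient $y_0$ of $\psi$ at $s$, and write

$$e(u)=\psi(s+u)-\psi(s)-y_0\cdot u .$$

The function $e$ is convex, with $e(0)=0$ and $e(u)\ge\|u\|_2^2$. On $M(s)$ it is at most $\delta$.

*Step 1: nearby bodies are comparable.* Let $s'-s\in\frac12M(s)$ and $u\in\frac12M(s)$. Then $s'-s\pm u\in M(s)$, so

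$$\psi(s'+u)+\psi(s'-u)-2\psi(s')\le e(s'-s+u)+e(s'-s-u)\le2\delta .$$

The left-hand side is convex in $u$ and vanishes at zero. Hence $\frac14M(s)\subseteq M(s')$. If moreover $s'-s\in\frac18M(s)$, then $s-s'\in\frac12M(s')$, and the roles of $s$ and $s'$ can be exchanged. Thus

$$s'-s\in\tfrac18M(s)\quad\Longrightarrow\quad\tfrac14M(s)\subseteq M(s')\subseteq4M(s).\tag{2}$$

*Step 2: if $M(s)$ is small, then $Y(s)$ is large.* Let $X=\{u:e(u)\le\delta/2\}$, and let $y\in\frac\delta2X^\circ$. For $u\in X$ we have $y\cdot u\le\delta/2$. Any other $u$ equals $\gamma u'$ with $\gamma>1$ and $e(u')=\delta/2$, and then $y\cdot u\le\gamma\delta/2\le e(u)$. Hence $y_0+\frac\delta2X^\circ\subseteq Y(s)$.

From $X\cap(-X)\subseteq M(s)$ we also have

$$M(s)^\circ\subseteq\operatorname{conv}\big(X^\circ\cup(-X^\circ)\big)\subseteq X^\circ-X^\circ .$$

The two cited inequalities now give

$$\operatorname{vol}M(s)\cdot\operatorname{vol}Y(s)\ge(\delta/2)^n/(n!)^2 .\tag{3}$$

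*Step 3: the sets $Y(s)$ are small on average.* Consider the closed set

$$\Lambda=\{(s,y):s\in[-3,3]^n,\ y\in Y(s)\}.$$

Taking for $u$ the positive and negative coordinate unit vectors shows that $y\in[-9,9]^n$ on $\Lambda$, so $s+y\in[-12,12]^n$. For two points $(s,y)$ and $(s',y')$ of $\Lambda$, adding the defining inequalities gives

$$(y-y')\cdot(s-s')\ge-2\delta .$$

If $s+y=s'+y'$, this says that $\|s-s'\|_2^2\le2\delta$. The map $(s,y)\mapsto(s,s+y)$ preserves volume, so Fubini's theorem yields

$$\operatorname{vol}\Lambda=O_n(\delta^{n/2}).\tag{4}$$

*Step 4: packing and covering.* Put $\eta=1/(34n)$. Consider points $s_1,s_2,\ldots\in[-R,R]^n$ for which the bodies $s_i+\eta M(s_i)$ are pairwise disjoint. These bodies lie in $[-3,3]^n$. By (2) and (3), the part of $\Lambda$ above each body has volume at least $(\eta\delta/8)^n/(n!)^2$. By (4), there are $O_n(\delta^{-n/2})$ bodies. Take a maximal such family.

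For any $s\in[-R,R]^n$, the body $s+\eta M(s)$ meets some $s_i+\eta M(s_i)$ in a point $s'$. By (2), $M(s)\subseteq4M(s')\subseteq16M(s_i)$. Therefore

$$s-s_i\in17\eta M(s_i)=\tfrac1{2n}M(s_i).$$

Choose a matrix $L_i$ with columns in $M(s_i)$ that maximises the absolute value of the determinant. Cramer's rule gives $M(s_i)\subseteq L_i[-1,1]^n$. Convexity and symmetry give $\frac1nL_i[-1,1]^n\subseteq M(s_i)$. The cells

$$P_i=s_i+\tfrac1{2n}L_i[-1,1]^n$$

thus cover the cube and satisfy $2P_i\subseteq s_i+M(s_i)$. This inclusion gives the distance bound.

For $u\in M(s_i)$ we also have $g(s_i+u)+g(s_i-u)-2g(s_i)\le\delta$. On $2P_i$, the function $g$ is therefore within $\delta$ of any supporting affine function at $s_i$. □

**Proposition A.5 (cf. Proposition 4.3)** *The least cost of an analysis procedure is $\Theta_n(D^n)$. The upper bound also holds for determining $\ln(f/(1-f))$ within $\varepsilon$, if $f$ is not identically zero or one.*

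**Proof.** We start with the upper bound. A network computation yields the values of the positive sums $A$ and $Z-A$. If $k\le T\lambda$, then $D=k$, and interpolation on a product grid of $(k+1)^n$ points determines both sums exactly.

Assume $k>T\lambda$, and put $K=kT>\lambda$. One computation shows whether either sum is zero, in which case $f$ is known. Otherwise, it suffices to determine each of the two sums with relative error at most $\varepsilon/4$. The error in the logarithm of their ratio is then at most $\ln\frac{1+\varepsilon/4}{1-\varepsilon/4}\le\varepsilon$, and the error in $f$ is no larger.

Let $S$ be either sum, let $t_c$ be the centre of $\tau+[0,T]^n$, and put

$$g(s)=K^{-1}\ln S(t_c+Ts).$$

This function is convex, with gradient in $[0,1]^n$. The range corresponds to $s\in[-\frac12,\frac12]^n$.

*First stage.* For a finite non-empty set $E$ of points at which $g$ has been evaluated, define

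$$g_E(s)=\sup\{\varphi(s):\ \varphi\text{ affine with gradient in }[0,1]^n,\ \varphi\le g\text{ on }E\}.$$

This function is known to the procedure and satisfies the hypotheses of Lemma 4.2. It is at least $g$, equals $g$ on $E$, and does not increase when $E$ grows.

Put $\beta=3n$, $\delta_l=4^{-l}$, $R_l=1+2^{1-l}$ and $Q_l=[-R_l,R_l]^n$. We construct sets $E_0\subseteq E_1\subseteq\cdots$ with

$$g_{E_l}-g\le\beta\delta_l\quad\text{on }Q_l.\tag{5}$$

For $E_0=\{0\}$, the difference is at most $\|s\|_1\le3n$, as required.

Given $E_l$, apply Lemma 4.2 to $g_{E_l}$, $\delta_l$ and $R_{l+1}$. This requires no network computation. Each resulting cell $P$ has $2P\subseteq Q_l$, because $R_l-R_{l+1}=\sqrt{\delta_l}$. Let $\varphi$ be the affine function that the lemma provides for $P$. By (5), every convex function $h$ with $g\le h\le g_{E_l}$ satisfies

$$|h-\varphi|\le(\beta+1)\delta_l\quad\text{on }2P.\tag{6}$$

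By convexity, $h-\varphi$ is then Lipschitz on $P$ with constant $2(\beta+1)\delta_l$, for the maximum norm in cell coordinates.

Form $E_{l+1}$ by adding, for every cell, the $25^n$ points of the cell whose cell coordinates are multiples of $\frac1{12}$. Every point of the cell is within $\frac1{24}$ of one of them. The Lipschitz bound applies both to $h=g$ and to $h=g_{E_{l+1}}$, and these two functions agree at the added points. Hence, on $Q_{l+1}$,

$$g_{E_{l+1}}-g\le\frac{4(\beta+1)\delta_l}{24}\le\frac{\beta\delta_l}4 .$$

This is (5) for $l+1$.

We stop at the first $l$ with $\delta_l\le\lambda/K$. Then $\delta_l>\lambda/(4K)$. The numbers of computations in the successive rounds are bounded by a geometric series with sum $O_n((K/\lambda)^{n/2})$.

*Second stage.* For this last $l$, construct the cells as above. There are $O_n((K/\lambda)^{n/2})$ of them, and they cover the range. For each cell, consider

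$$F=S\,e^{-K\varphi}$$

as a function of the cell coordinates $u$. It is a non-negative combination of exponentials of real linear forms. It is therefore entire, with $|F(u)|\le F(\operatorname{Re}u)$. Put $\lambda'=(\beta+1)\lambda$. By (6),

$$e^{-\lambda'}\le F\le e^{\lambda'}\quad\text{on }[-2,2]^n .$$

Cauchy's estimate on discs of radius one gives $|\partial_i^qF|\le q!\,e^{\lambda'}$ on $[-1,1]^n$, for every $q$.

Let $I_i$ denote polynomial interpolation in the $i$th coordinate at the $q$ zeros of the Chebyshev polynomial of degree $q$. The interpolation error formula gives $|F-I_iF|\le2^{1-q}e^{\lambda'}$ on $[-1,1]^n$. The operator $I_i$ has norm at most $1+\frac2\pi\ln q\le q$ for the maximum norm. From

$$F-I_1\cdots I_nF=\sum_iI_1\cdots I_{i-1}(F-I_iF)$$

we obtain

$$|F-I_1\cdots I_nF|\le n\,q^{n-1}2^{1-q}e^{2\lambda'}\,F\quad\text{on }[-1,1]^n.$$

Some $q=O_n(\lambda)$ makes the right-hand side at most $\varepsilon F/4$. Since $\varphi$ is known, $q^n$ computations determine $S$ on the cell with the required relative error. The total cost is

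$$O_n\big((K/\lambda)^{n/2}\lambda^n\big)=O_n(D^n).$$

*Lower bound.* We use Lemma A.2. The matrix $\Gamma$ is the $n$th tensor power of a symmetric Toeplitz matrix with symbol $\theta$. Its smallest eigenvalue is therefore at least

$$(\min\theta)^n\ge\varepsilon^{1/4}\theta(0)^n .$$

Suppose that a procedure performs $m\le|J|/4$ computations on the network $B_0$. The vectors $\sigma$ for which $B_\sigma$ gives the same answers form the intersection of $[-1,1]^J$ with a linear subspace of codimension at most $m$. Let $\sigma$ be a vertex of this polytope. At least $|J|-m$ of its coordinates are $\pm1$, so $\|\sigma\|_2^2\ge\frac34|J|$. Hence, for some $i$,

$$|f_\sigma(t^{(i)})-f_{-\sigma}(t^{(i)})|=\frac{|(\Gamma\sigma)_i|}{(\Gamma\mathbf1)_i}\ge\frac{\|\Gamma\sigma\|_2}{\sqrt{|J|}\;\theta(0)^n}\ge\frac{\sqrt3}2\,\varepsilon^{1/4}>2\varepsilon .$$

The procedure returns the same function for $B_\sigma$ and $B_{-\sigma}$, so it fails on one of them. The cost of every analysis procedure thus exceeds $|J|/4\ge\frac14\big(D/(9\sqrt n)\big)^n$. □

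It remains to treat the restricted procedures. We first construct a polynomial with prescribed zeros and small coefficients.

**Lemma A.6** *Let $s_1,\dots,s_m$ be non-zero real numbers, with $m\ge1$. There is a real polynomial $H(y)=\sum_jh_jy^j$ of degree less than $4m+4\pi\sum_i1/|s_i|$ such that $H(e^{s_i})=0$ for all $i$, $H(1)=1$, and $\sum_j|h_j|\le\sqrt2$.*

**Proof.** Let $G_\nu(y)=(1+y+\dots+y^{\nu-1})/\nu$. Let $\nu\ge2$, and let $y$ be a point of the unit circle with argument $2\omega$ and $y^\nu\ne1$. The standard identity for sums of squared cosecants gives

$$|G_\nu(y)|^{-2}=\frac{\nu^2\sin^2\omega}{\sin^2\nu\omega}=\sum_{l=0}^{\nu-1}\frac{\sin^2\omega}{\sin^2(\omega+\pi l/\nu)}\ \ge\ 1+\frac{\nu^2}{\pi^2}\sin^2\omega .$$

For the inequality, note that the term $l=0$ equals one, and that for some $l\ne0$ the angle $\omega+\pi l/\nu$ is within $\pi/\nu$ of a multiple of $\pi$. We also have

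$$\Big|\frac{y-e^{s_i}}{1-e^{s_i}}\Big|^2=1+\frac{\sin^2\omega}{\sinh^2(s_i/2)}\le1+\frac{4\sin^2\omega}{s_i^2}.$$

Put $\nu_i=2+\lfloor2\pi/|s_i|\rfloor$ and

$$F_i(y)=G_{\nu_i}(y)\,\frac{y-e^{s_i}}{1-e^{s_i}} .$$

Then $F_i$ has degree $\nu_i$ and $F_i(1)=1$. By the two estimates and continuity, $|F_i|\le1$ on the whole unit circle.

Let $\nu=\sum_i\nu_i$ and $H=G_\nu\prod_iF_i$. This polynomial has degree $2\nu-1$ and takes the required values. On the unit circle $|H|\le|G_\nu|$, so Parseval's identity gives $\sum h_j^2\le1/\nu$. The Cauchy–Schwarz inequality then gives $\sum|h_j|\le\sqrt2$. □

**Proposition A.7 (cf. Proposition 5.2)** *Let $n=1$ and $k\ge2$. Non-adaptive procedures and posterior-only procedures have cost $\Omega(\min\{k,kT/\ln k\})$. Some procedure with both properties has cost at most $\min\{2k+1,\ 4kT/\ln k+\lambda\sqrt k+1\}$.*

**Proof.** Consider a procedure of either type with cost $m$. We have $m\ge1$, and may assume $m\le k$. Let $t_1,\dots,t_m$ be the log-odds of the points that it uses on a network with $f\equiv\frac12$, repeating a point if it uses fewer.

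Remove from $[\tau,\tau+T]$ all points within $T/(4m)$ of some $t_i$. The remainder has measure between $T/2$ and $T$. For each $i$, the integral of $1/|t-t_i|$ over the remainder is at most

$$2\int_{T/(4m)}^{T/(4m)+T/2}\frac{ds}{s}=2\ln(1+2m).$$

Some point $t_0$ of the remainder therefore satisfies

$$\sum_{i=1}^m\frac1{|t_i-t_0|}\le\frac{4m\ln(1+2m)}T .$$

Apply Lemma A.6 with $s_i=t_i-t_0$, and suppose that the degree of $H$ is at most $k$. With $y=e^{t-t_0}$, put

$$Z=\sum_j|h_j|\,y^j,\qquad A_\pm=\tfrac12\big(Z\pm H(y)\big).$$

Lemma 2.4 provides two networks with the same function $\Pr_x(o)$ and with sensitivity functions $f_\pm=A_\pm/Z$. Both functions equal $\frac12$ at $t_1,\dots,t_m$. A procedure of either type thus uses these same points on both networks, receives the same answers from both, and returns the same function. Yet

$$f_+(t_0)-f_-(t_0)\ge1/\sqrt2>2\varepsilon,$$

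which is a contradiction. So the degree of $H$ exceeds $k$. Since $1+2m\le k^3$, we obtain

$$k<4m+48\pi\,m\,(\ln k)/T,$$

which is the lower bound.

For the upper bound, put $\delta=(\ln k)/(4k)$ and $L=\lceil\lambda\sqrt k\rceil$. Consider the grid of points $\tau+i\delta$ with integers $-L<i\le T/\delta$. It has at most $4kT/\ln k+\lambda\sqrt k+1$ points. Write a point of the range as $t=t_*+\gamma\delta$, where $t_*\ge\tau$ is a grid point and $0\le\gamma<1$.

For $0<y\le1$, we have the binomial series

$$y^{-\gamma}=\sum_{l\ge0}c_l(1-y)^l,\qquad c_0=1,\quad c_{l+1}=c_l\,\frac{l+\gamma}{l+1}.$$

Its coefficients are non-negative and non-increasing. The terms with $l\ge L$ therefore sum to at most $(1-y)^Ly^{-\gamma}$. For $y=e^{-j\delta}$ with $0\le j\le2k$, we have $y\ge k^{-1/2}$, and so $(1-y)^L\le\varepsilon$.

Let $S=\sum s_je^{jt}$ be a positive sum of order $2k$, and let $\Delta$ denote the backward difference with step $\delta$. Multiplying the series for $y=e^{-j\delta}$ by $s_je^{jt_*}$ and summing over $j$ gives

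$$(1-\varepsilon)S(t)\le\sum_{l<L}c_l\,\Delta^lS(t_*)\le S(t).$$

The middle expression involves grid values only. Two such sums $S$ and $S'$ that agree on the grid thus satisfy $|S-S'|\le\varepsilon\max\{S,S'\}$ on the range.

Now let $f=A/Z$ and $f'=A'/Z'$ be the sensitivity functions of two networks of multiplicity at most $k$, and suppose that they agree on the grid. Taking $S=AZ'$ and $S'=A'Z$, and dividing by $ZZ'$, gives $|f-f'|\le\varepsilon$ on the range. The procedure may therefore return any such sensitivity function that is consistent with the values of $f$ on the grid.

Alternatively, any $2k+1$ distinct points determine $f$ exactly, because $AZ'-A'Z$ is a polynomial of degree at most $2k$ in $e^t$. □
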